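# One Event Quantifier Makes the Dynamic Hypersequent Calculus for DEL Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper establishes lower bounds for the hypersequent calculus with event store that Lerouvillois and Poggiolesi have proposed for Dynamic Epistemic Logic (DEL). The calculus has rules for a conjunction indexed by an event variable. We show that one occurrence of this connective makes derivability $\Sigma^0_1$-complete, already for two agents and one fixed public announcement. Eliminating cuts from derivations of such sequents has non-elementary cost. For ordinary DEL formulas without $\bot$ and event composition, derivability is decidable but, contrary to the completeness theorem stated for the calculus, differs from validity. Finally, every extension of the calculus that remains sound when the event model is enlarged is undecidable, and no recursively enumerable one derives all the sequents that are valid under every finite enlargement.

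**Keywords:** proof theory, dynamic epistemic logic, hypersequents, undecidability, cut-elimination, lower bounds

## 1. Introduction

Dynamic Epistemic Logic describes how knowledge changes when an event occurs (Baltag et al., 1998; van Ditmarsch et al., 2007). Its central law says that, if $e$ is executable, agent $a$ knows $A$ after $e$ just in case $\bigwedge_{e\sim_a f}K_a[f]A$ holds beforehand. Event models are finite, so this is an ordinary conjunction, and the logic is decidable.

Proof systems for DEL include tableaux (Aucher and Schwarzentruber, 2013), labelled calculi (Nomura et al., 2020) and non-labelled calculi with restricted cuts over S5 (Liu and Sano, 2026). The calculus $\mathbf{IDHS}_{\mathrm{DEL}}$ of Lerouvillois and Poggiolesi (2026), henceforth LP, is a cut-free hypersequent calculus over S5 that never lists the alternatives to an event. It names them by variables, records their relations in an *event store*, and treats $\bigwedge_{e\sim_a x}$ as a connective with its own rules. We call this connective the *event quantifier*. LP leave decidability and complexity bounds for the calculus open. As far as we know, neither has been settled; the later system of Lerouvillois and Straßburger (2026) concerns public announcements and has no event variables.

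Our aim is to determine what this treatment of events costs. Let $e$ be the public announcement of an atom $p$. Our lower bounds concern sequents
$$\textstyle\bigwedge_{e\sim_a x}B(x)\ \Rightarrow \tag{$*$}$$
where $B$ has two agents, bounded modal depth and no event quantifier. We prove three results.

1. Derivability of $(*)$ is $\Sigma^0_1$-complete, even among valid sequents (Theorem 8).
2. Every extension of the calculus that stays sound when events are added to the event model is undecidable. The sequents $(*)$ that are valid under all finite enlargements are not recursively enumerable (Theorem 9).
3. Some sequents $(*)$ have derivations with cut of size $2^{O(n)}$, while their cut-free derivations have height at least a tower of twos of height $n-O(1)$ (Theorem 11).

The event quantifier belongs to the language of the calculus, but not to the ordinary language of DEL. One occurrence is the exact threshold: for ordinary formulas without $\bot$ and event composition, derivability is decidable (Theorem 3). The proofs rest on a semantic description of what the calculus derives (Theorem 2). It also shows that the valid formula $[e]K_ap$ is not derivable, so the completeness theorem of LP (their Theorem 11) does not hold as stated.

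With nested quantifiers, undecidability would be expected from first-order modal logic (Kripke, 1962; Kontchakov et al., 2005). One-variable fragments of the standard first-order modal logics are, however, decidable (Wolter and Zakharyaschev, 2001). Here the update supplies the missing variable: in $[x]K_aC(x)$, the operator $K_a$ varies the event that has occurred while $x$ stays fixed. Unlike the quantifier of arbitrary announcement logic (French and van Ditmarsch, 2008), the event quantifier adds no expressive power under its intended reading. Result 2 may be contrasted with the axiomatisation of the schematic validities of public announcement logic with infinitely many agents (Holliday et al., 2012).

We borrow several tools. Our semantics is a variant of the protocol models of van Benthem et al. (2009), and Wang and Cao (2013) have used non-standard semantics to show that axiomatisations of public announcement logic are incomplete. Building grids from overlapping equivalence classes is a technique from two-variable logic (see Kieroński and Otto, 2012). Non-elementary speed-up in first-order logic is due to Statman (1979) and Orevkov (1982), and we use Orevkov's example.

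We proceed as follows. *Section* 2 recalls the calculus and *Section* 3 gives its semantics. *Section* 4 encodes first-order theories by sequents $(*)$. *Section* 5 proves the undecidability results and *Section* 6 the bound on cut elimination. *Section* 7 concludes, and the Appendix proves Theorem 3.

## 2. The calculus $\mathbf{IDHS}_{\mathrm{DEL}}$

We first fix the language, and then recall the rules in the form in which we use them.

**Definition 1** (Formulas). A *term* $t$ is an event variable or a *constant*, that is, a pointed finite S5 event model. Formulas are given by
$$A::=p\mid \mathrm{pre}(x)\mid\neg A\mid A\wedge A\mid K_iA\mid[t]A\mid\textstyle\bigwedge_{t\sim_i x}A .$$
A formula is *ordinary* if it contains no variable, free or bound. For a constant $f$, $\mathrm{pre}(f)$ denotes its precondition, which is an ordinary formula. We put $\top:=\neg(p\wedge\neg p)$, $\hat K_i:=\neg K_i\neg$ and $\langle t\rangle:=\neg[t]\neg$.

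Throughout, we exclude $\bot$, for which LP give no rule, and composed events $(e;f)$, also inside preconditions. The second axiom of LP, which concerns composition, then never applies.

A hypersequent consists of *world-components*. Each component $v$ carries at most one index per agent and finitely many sequents, labelled by distinct words $\alpha$ of terms. We say that a formula stands *left* or *right at* $(v,\alpha)$. We write $v\sim_i v'$ if $v=v'$ or the two components share an index for $i$. The store is a finite set of entries $t\sim_i t'$. The equivalence relation generated by its $i$-entries is $\approx_i$, which we extend letterwise to words of equal length.

**Definition 2** (Rules). A hypersequent is an *axiom* if some $p$ or $\mathrm{pre}(x)$ stands both left and right at some $(v,\alpha)$. The rules for $\neg$ and $\wedge$ are the classical ones. Read bottom-up, the other rules act at $(v,\alpha)$ as follows. A missing label is created when a formula is added to it.

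- **(L$\bigwedge$)** If $\bigwedge_{t\sim_i x}A$ stands left and $t\approx_i t'$, add $A[t'/x]$ left.
- **(R$\bigwedge$)** Replace $\bigwedge_{t\sim_i x}A$ on the right by $A[y/x]$, with $y$ fresh, and store $t\sim_i y$.
- **(RK)** Remove $K_iA$ from the right. Create a component $v'\sim_i v$ whose only sequent is $\Rightarrow A$, labelled by a word $\chi$ of fresh variables, and store $\alpha\sim_i\chi$.
- **(LK)** Suppose $K_iA$ stands left, $v'\sim_i v$ and $\alpha\approx_i\beta d_1\cdots d_k$, where $k\ge0$ and $\beta$ is the longest prefix of this word that is a label of $v'$. For $1\le j\le k$, premise $j$ adds $\mathrm{pre}(d_j)$ right at $(v',\beta d_1\cdots d_{j-1})$. A last premise adds $A$ left at $(v',\beta d_1\cdots d_k)$.
- **(L$[\cdot]$)** Remove $[t]A$ from the left. One premise adds $\mathrm{pre}(t)$ right at $(v,\alpha)$, and the other adds $A$ left at $(v,\alpha t)$.
- **(R$[\cdot]$)** Remove $[t]A$ from the right. Add $\mathrm{pre}(t)$ left at $(v,\alpha)$ and $A$ right at $(v,\alpha t)$.
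- **Dynamic rules.** Let $\alpha t$ be a label of $v$. (New) creates the label $\alpha$. Once it exists, (Recall) adds $\mathrm{pre}(t)$ left at $(v,\alpha)$, and (Lat) and (Rat) copy a propositional atom from $(v,\alpha t)$ to the same side of $(v,\alpha)$.

Here (LK) collects the four left modal rules of LP, and we have absorbed into $\approx_i$ the reflexive cases that they state separately. "Derivable" means derivable without cut.

**Definition 3** (Root). A *root* is a single sequent with empty label and no indices. Its store consists of one entry $f\sim_i y$, with $f$ a constant, for each free variable $y$. In particular, a closed sequent has the empty store.

## 3. Soundness and completeness for open structures

No rule says that a variable stands for one of the events listed in the event model. We therefore consider structures in which there may be further events. Let $\mathrm{Con}$ be the finite set of constants occurring in a given root, including those occurring hereditarily in their preconditions.

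**Definition 4** (Open structure). An *open structure* consists of an S5 model $(W,\sim_i,V)$, a possibly infinite set $E\supseteq\mathrm{Con}$ with equivalence relations $\sim_i$, and a prefix-closed set $H\subseteq W\times E^*$ of *histories* containing $W\times\{\epsilon\}$. We put $(w,\alpha)\sim_i(w',\beta)$ if $w\sim_i w'$ and $\alpha\sim_i\beta$ letterwise. Variables take values in $E$. At a history $h=(w,\alpha)$:

- $p$ holds iff $w\in V(p)$, and $\mathrm{pre}(x)$ holds iff $hx\in H$;
- $K_iA$ holds iff $A$ holds at all histories $h'\sim_i h$;
- $[t]A$ holds iff $ht\notin H$ or $A$ holds at $ht$;
- $\bigwedge_{t\sim_i x}A$ holds iff $A$ holds for every value $x\sim_i t$ in $E$.

For $f\in\mathrm{Con}$ and $h\in H$, we require that $hf\in H$ iff $\mathrm{pre}(f)$ holds at $h$.

The usual semantics is the special case where $E$ is the disjoint union of the event models involved and $H$ consists of the executable sequences.

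**Definition 5** (Refutation). An *interpretation* sends components to worlds and variables to events, preserving each $\sim_i$ and making the store true. It *refutes* a hypersequent if, for each component $v$ and each of its labels $\alpha$, the image of $(v,\alpha)$ is a history at which the left formulas are true and the right formulas false.

**Lemma 1.** *No axiom is refuted. An interpretation that refutes the conclusion of a rule refutes one of its premises, after being extended, for (RK) and (R$\bigwedge$), by any witness to the falsity of the principal formula.*

*Proof.* The claim on axioms is clear. For (RK), let $(w,\beta)$ be a related history falsifying $A$, and send $v'$ to $w$ and $\chi$ to $\beta$. For (R$\bigwedge$), send $y$ to a falsifying event.

For (LK), if the image of $(v',\beta d_1\cdots d_k)$ is a history, then $A$ holds there and the last premise is refuted. Otherwise take the least $j$ such that the image of $(v',\beta d_1\cdots d_j)$ is not a history. Then premise $j$ is refuted.

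The propositional rules and (L$\bigwedge$) are immediate. The remaining rules use only that $H$ is prefix-closed, that propositional atoms depend on the world alone, and that $ht\in H$ iff $\mathrm{pre}(t)$ holds at $h$. ∎

To construct open structures we need a measure. In a derivation of a root, each term is, or is connected by the store to, exactly one constant, its *sort*. The variable bound by $\bigwedge_{t\sim_i x}$ has the sort of $t$. For $x$ of sort $f$, put
$$c(p)=1,\qquad c(\mathrm{pre}(x))=c(\mathrm{pre}(f)),\qquad c(t)=c(\mathrm{pre}(t))+1,$$
$$c(A\wedge B)=c(A)+c(B)+1,\qquad c([t]A)=c(t)+c(A)+1 .$$
Each of $\neg$, $K_i$ and $\bigwedge$ adds $1$, and $c(\alpha)$ is the sum over the letters of $\alpha$.

Suppose we are given an S5 model and a set $E$ whose elements have sorts, related events having the same sort. Suppose also that each $d\in E\setminus\mathrm{Con}$ comes with a set $\mathrm{Pre}(d)\subseteq W\times E^*$. These data *present* an open structure: for $h\in H$, let $hd\in H$ iff $h\in\mathrm{Pre}(d)$, and let $hf\in H$ iff $\mathrm{pre}(f)$ holds at $h$. This recursion is well founded. Membership of $(w,\alpha)$ is settled at stage $c(\alpha)$, and the truth there of an ordinary formula $A$ at stage $c(\alpha)+c(A)$.

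**Theorem 2** (Soundness and completeness). *A root without $\bot$ and event composition is derivable if, and only if, it is refuted in no open structure.*

*Proof.* One direction follows from Lemma 1. For the other, start from an underivable root and apply rules bottom-up, always passing to an underivable premise. Do this fairly, so that every choice of a rule and of its principal formula, components, words and terms that becomes available is eventually treated. Components, labels, store entries and atomic formulas are never removed. Hence no atomic formula ever appears on both sides of the same $(v,\alpha)$.

Let $W$ be the set of components on this branch, with the relations $\sim_i$. Let $E$ consist of $\mathrm{Con}$ and the stored variables, with the relations $\approx_i$. Put $v\in V(p)$ if $p$ appears left at $(v,\epsilon)$, and $(v,\alpha)\in\mathrm{Pre}(y)$ if $\mathrm{pre}(y)$ appears left at $(v,\alpha)$. In the structure so presented, we prove by simultaneous induction on $c(\alpha)$ and $c(\alpha)+c(A)$ respectively:

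(a) if $\alpha$ is a label of $v$, then $(v,\alpha)\in H$;

(b) if $A$ appears left (right) at $(v,\alpha)$, then it is true (false) there.

For (a), let $\alpha=\beta t$. By (New) and (Recall), $\beta$ is a label and $\mathrm{pre}(t)$ appears left at $(v,\beta)$. The induction hypothesis applies to both.

For (b), the case of $\mathrm{pre}(y)$ holds by definition. A propositional atom is copied down to $(v,\epsilon)$ by (New) and (Lat) or (Rat), which settles that case. Suppose $K_iA$ appears left and $(v',\gamma)\sim_i(v,\alpha)$ is a history. When (LK) was applied to $v'$ and $\gamma$, it added either $A$ left at $(v',\gamma)$, or $\mathrm{pre}(d)$ right at $(v',\beta)$ for a prefix $\beta d$ of $\gamma$. Since $c(\gamma)=c(\alpha)$, the induction hypothesis applies in both cases. The second would give $(v',\beta d)\notin H$, which is impossible, so $A$ holds at $(v',\gamma)$. In every other case the rule for $A$ supplies formulas of smaller measure whose truth values force that of $A$.

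The identity interpretation therefore refutes the root. ∎

From now on, $e$ is the event model with a single event, whose precondition is the atom $p$.

**Example 1** (Incompleteness). Take worlds $w\sim_a w'$ with $V(p)=\{w\}$, and events $e\sim_a d$ with $d$ executable everywhere. Then $(w,e)\sim_a(w',d)$, so $[e]K_ap$ fails at $(w,\epsilon)$. This formula is valid in DEL, yet by Lemma 1 it is not derivable.

The example locates the gap in the completeness proof of LP. They derive the axiom for events and knowledge with the event quantifier, whereas the Hilbert system needs it with the finite conjunction. At $(w,\epsilon)$ the formula $K_a[e]p$ is true and $\bigwedge_{e\sim_a x}K_a[x]p$ is false, so the calculus cannot pass from the first to the second.

**Theorem 3.** *For ordinary formulas $A$ without $\bot$ and event composition, derivability of $\Rightarrow A$ is decidable.*

The proof is in the Appendix.

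## 4. Encoding theories with one event quantifier

We write $\forall x$ for $\bigwedge_{e\sim_a x}$. The encoding has two steps. We first express two-variable constraints with equivalence relations, and then use these to express constraints with any number of variables.

**Definition 6** (System). A *system* $\Theta$ has finitely many unary and binary symbols, some binary ones being designated as *equivalence symbols*. It also has finitely many *constraints*, which are Boolean combinations of atoms $P(y)$, $P(x)$ and $R(y,x)$. A *pre-model* is a non-empty structure in which the equivalence symbols denote equivalence relations and the constraints hold for all $y,x$. A *model* is a pre-model in which every element has an $R$-successor for every binary $R$.

Intuitively, elements are events. For each $R$, an event $y$ is executable at a world marked $q_R$, its *slot*. The $R$-successors of $y$ are the events executable at a world marked $s$ in the $a$-cell of that slot. After $y$ has occurred, agent $b$ can reach the slot and agent $a$ can test whether $x$ is such an event.

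**Definition 7** (Encoding). Take distinct atoms $s,q_P,q_R$ other than $p$, and put $\Lambda(x):=\hat K_a(s\wedge\langle x\rangle\top)$. Let $^*$ commute with the Boolean connectives, with
$$P(y)^*:=\hat K_bq_P,\qquad P(x)^*:=\hat K_a(q_P\wedge\langle x\rangle\top),\qquad R(y,x)^*:=\hat K_b(q_R\wedge\Lambda(x)).$$
The variable $y$ does not occur in these formulas. Let $B_\Theta(x)$ be the conjunction of the following, for all unary $P$, binary $R$, equivalence symbols $F$ and constraints $\theta$:

- (B1) $\langle x\rangle\top$
- (B2) $K_b\hat K_a\big(\langle x\rangle\top\wedge(\Lambda(x)\leftrightarrow[x]\Lambda(x))\big)$
- (B3) $[x]\big(P(y)^*\leftrightarrow P(x)^*\big)$
- (B4) $\hat K_b(q_R\wedge\langle x\rangle\hat K_as)$
- (B5) $[x]K_a\big(R(y,x)^*\to K_b(q_R\to\Lambda(x))\big)$
- (B6) $K_b\big(q_F\to(\langle x\rangle\top\leftrightarrow\Lambda(x))\big)$
- (B7) $[x]K_a\theta^*$

Finally, let $\Sigma_\Theta:=\forall x\,B_\Theta(x)$.

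**Lemma 4.** *Suppose $\Sigma_\Theta$ holds at $(r,\epsilon)$ in an open structure, and let $X$ be the $\sim_a$-class of $e$. Evaluated at $(r,\epsilon)$, the formulas*
$$P(y)^\sharp:=[y]\hat K_bq_P,\qquad R(y,x)^\sharp:=[y]\hat K_b(q_R\wedge\Lambda(x))$$
*define a model of $\Theta$ on $X$.*

*Proof.* Let $x,y$ range over $X$. By (B1), the pairs $(r,y)$ are histories, and they are all $a$-related. So $P(x)^*$ has the same value at all of them, and by (B3) it is true iff $x\in P$. By definition, $P(y)^*$ and $R(y,x)^*$ hold at $(r,y)$ iff $P(y)$ and $R(y,x)$ do. Hence (B7) gives every constraint.

Call $w$ an *$R$-slot of $y$* if $w\sim_b r$, $w\in V(q_R)$ and $(w,y)\in H$. We claim that for every such $w$,
$$R(y,x)\quad\text{iff}\quad\Lambda(x)\text{ holds at }(w,\epsilon).\tag{1}$$
Indeed, $(w,y)\sim_b(r,y)$, so by (B5), $R(y,x)$ holds iff $\Lambda(x)$ holds at $(w,y)$. By (B2) there is $w'\sim_a w$ such that $(w',x)\in H$ and $\Lambda(x)$ has the same value at $(w',x)$ and $(w',\epsilon)$. These histories are $a$-related to $(w,y)$ and $(w,\epsilon)$ respectively. As $\Lambda(x)$ is constant on $a$-cells, (1) follows.

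By (B4), $y$ has an $R$-slot $w$ for which there is a history $(w',z)\sim_a(w,y)$ with $w'\in V(s)$. Then $z\in X$ and $\Lambda(z)$ holds at $(w,\epsilon)$. By (1), $z$ is an $R$-successor of $y$.

Finally, let $F$ be an equivalence symbol and $w$ any $F$-slot of $y$. By (1) and (B6), $F(y,x)$ holds iff $w$ is an $F$-slot of $x$. So $F$ is reflexive. Moreover, if $F(y,x)$, then $y$ and $x$ share a slot and thus have the same $F$-successors. Hence $F$ is an equivalence relation. ∎

For the converse, let $X$ be a pre-model, and identify one of its elements with $e$.

**Definition 8** (The structure $\mathfrak S(X)$). A *slot* is a pair $\sigma=(R,Y)$ with $R$ binary, where $Y$ is an $R$-class if $R$ is an equivalence symbol, and a singleton otherwise. The worlds are $r$, a world $f_P$ for each unary $P$, and three worlds $\sigma,\sigma^+,\sigma^0$ for each slot. The $a$-cells are $\{r\}\cup\{f_P\}_P$ and the sets $\{\sigma,\sigma^+,\sigma^0\}$. All worlds are $b$-related.

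The set of events is $X$, with $\sim_a$ universal and $\sim_b$ the identity. Any further agent has identity relations. Atoms and executability are as follows, where $\sigma=(R,Y)$.

| World | Atom | $x$ is executable there |
|---|---|---|
| $r$, $\sigma^0$ | none | always |
| $f_P$ | $q_P$ | iff $x\in P$ |
| $\sigma$ | $q_R$ | iff $x\in Y$ |
| $\sigma^+$ | $s$ | iff $R(y,x)$ for $y\in Y$ |

In addition, $p$ holds exactly where $e$ is executable. A pair $(w,\alpha)$ is a history if every letter of $\alpha$ is executable at $w$.

**Lemma 5.** *In the open structure $\mathfrak S(X)$, the formula $B_\Theta(x)$ holds at $(r,\epsilon)$ whenever $x$ has an $R$-successor for every binary $R$.*

*Proof.* Consider histories $(w,\alpha)$ with $|\alpha|\le1$. If $w$ lies in the cell of $\sigma=(R,Y)$, then $\Lambda(x)$ holds iff $R(y,x)$ for $y\in Y$; a witness is $(\sigma^+,\epsilon)$ or $(\sigma^+,x)$. Similarly, if $w$ lies in the cell of $r$, then $P(x)^*$ holds iff $x\in P$.

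The $b$-cell of $(w,y)$ contains a $q_P$-history iff $y\in P$. It contains exactly one $q_R$-history, namely $((R,Y),y)$ with $y\in Y$. So for $w$ in the cell of $r$, each starred atom has its intended value at $(w,y)$. This gives (B3), (B5) and (B7).

Conjunct (B1) is clear, and (B2) is witnessed by $r$ and the worlds $\sigma^0$. At a slot $(F,Y)$, both sides of the equivalence in (B6) say that $x\in Y$. Conjunct (B4) says that $x$ has an $R$-successor. ∎

We now move to the second step.

**Definition 9** (Grid theory). A *grid theory* $\Psi$ is a finite set of quantifier-free relational formulas without equality, in variables $v_1,\dots,v_k$ with $k\ge2$. Its symbols have arity at most $k$ and include a unary $Z$ and a binary $S$. Its *axioms* are the universal closures of its members, $\exists vZ(v)$ and $\forall v\exists v'S(v,v')$.

Let $D$ be $\mathbb N$, $\mathbb Z/2m\mathbb Z$ or $\{0,\dots,N\}$. A structure on $D$ is *standard* if it satisfies the universal closures, $Z(0)$, and $S(d,d+1)$ whenever $d,d+1\in D$.

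An element of our system will represent a tuple of $2k$ values. Two equivalence relations on each coordinate represent the pairs $\{2j,2j+1\}$ and $\{2j+1,2j+2\}$. The last $k$ coordinates serve to compare atoms in different variables, by means of diagonals as in cylindric algebra.

**Definition 10** (The system $\Theta(\Psi)$). Let $i,j$ range over $1,\dots,2k$. There are equivalence symbols $F_i^0,F_i^1$, binary symbols $N_i$ (next) and $M_i$ (reset), and unary symbols $\pi_i$ (odd), $O_i$ (zero) and $D_{ij}$ (diagonal). There is also a unary symbol $U_A$ for each atom $A$ of $\Psi$, for $Z(v_1)$ and $S(v_1,v_2)$, and for the *reference atom* $\bar R:=R(v_{k+1},\dots,v_{k+\ell})$ of each $\ell$-ary symbol $R$. The *support* of $D_{ij}$ is $\{i,j\}$, and that of $U_A$ is the set of indices of the variables of $A$. We abbreviate:
$$\begin{aligned}
y=_ix&:=F_i^0(y,x)\wedge F_i^1(y,x)\wedge(\pi_i(y)\leftrightarrow\pi_i(x)),\\
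y=_{-i}x&:=\textstyle\bigwedge_{j\ne i}\,y=_jx,\\
y\prec_ix&:=(\neg\pi_i(y)\wedge\pi_i(x)\wedge F_i^0(y,x))\vee(\pi_i(y)\wedge\neg\pi_i(x)\wedge F_i^1(y,x)).
\end{aligned}$$
The constraints are:

- (G1) $(F_i^0(y,x)\vee F_i^1(y,x))\wedge(\pi_i(y)\leftrightarrow\pi_i(x))\to y=_ix$.
- (G2) $O_i(y)\to(O_i(x)\leftrightarrow y=_ix)$.
- (G3) $N_i(y,x)\to y\prec_ix\wedge y=_{-i}x$, and $M_i(y,x)\to O_i(x)\wedge y=_{-i}x$.
- (G4) $\big(\bigwedge_{l\in\mathrm{supp}(P)}y=_lx\big)\to(P(y)\leftrightarrow P(x))$, for $P$ of the form $D_{ij}$ or $U_A$.
- (G5) $O_i(x)\wedge O_j(x)\to D_{ij}(x)$, and $D_{ij}(y)\wedge y\prec_ix\wedge y\prec_jx\to D_{ij}(x)$.
- (G6) $\big(\bigwedge_{l\le\ell}D_{i_l,k+l}(x)\big)\to(U_A(x)\leftrightarrow U_{\bar R}(x))$, for each non-reference atom $A=R(v_{i_1},\dots,v_{i_\ell})$ above.
- (G7) $O_1(x)\to U_{Z(v_1)}(x)$, and $D_{12}(y)\wedge y=_1x\wedge y\prec_2x\to U_{S(v_1,v_2)}(x)$.
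- (G8) Each member of $\Psi$, with every atom $A$ replaced by $U_A(x)$.

We write $\Sigma_\Psi$ for $\Sigma_{\Theta(\Psi)}$.

**Lemma 6.** *A standard structure on $D$ yields a pre-model of $\Theta(\Psi)$ on $D^{2k}$ in which $N_i$ increments coordinate $i$, when possible, and $M_i$ sets it to $0$. It is a model if $D$ is $\mathbb N$ or $\mathbb Z/2m\mathbb Z$.*

*Proof.* Let $\pi_i(x)$, $O_i(x)$ and $D_{ij}(x)$ mean that $x_i$ is odd, $x_i=0$ and $x_i=x_j$. Let $U_A(x)$ mean that $A$ holds under the assignment $x$. Let $F_i^0(y,x)$ mean $\lfloor y_i/2\rfloor=\lfloor x_i/2\rfloor$ and $F_i^1(y,x)$ mean $\lceil y_i/2\rceil=\lceil x_i/2\rceil$, modulo $m$ in the cyclic case. Then $y=_ix$ means $y_i=x_i$, and $y\prec_ix$ means $x_i=y_i+1$. Each constraint is now immediate. ∎

An arbitrary model of $\Theta(\Psi)$ need not contain all tuples. We therefore single out the diagonal elements whose value can be written into any coordinate of any tuple:
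$$J(u):=\bigwedge_{i,j}D_{ij}(u)\wedge\bigwedge_i\forall y\exists x\,(u=_ix\wedge y=_{-i}x),$$
$$R^J(u_1,\dots,u_\ell):=\exists x\,\Big(U_{\bar R}(x)\wedge\bigwedge_{l\le\ell}u_l=_{k+l}x\Big).$$

**Lemma 7.** *In every model of $\Theta(\Psi)$, the set $J$ with the relations $R^J$ satisfies the axioms of $\Psi$.*

*Proof.* Each $=_i$ is an equivalence relation, and $\prec_i$ respects it in both arguments. By (G1), $y\prec_ix$ and $y\prec_ix'$ imply $x=_ix'$.

*Zero.* Start anywhere and follow $M_1,\dots,M_{2k}$ in turn. By (G2) and (G3) we reach an element $o$ satisfying every $O_i$, and so every $D_{ij}$ by (G5). An $M_i$-successor $x$ of any $y$ satisfies $o=_ix$ and $y=_{-i}x$. Hence $o\in J$.

*Successor.* Given $u\in J$, follow $N_1,\dots,N_{2k}$ in turn to reach $u'$ with $u\prec_iu'$ for all $i$. By (G5), $u'$ satisfies every $D_{ij}$. Given $y$ and $i$, choose $x$ with $u=_ix$ and $y=_{-i}x$, and an $N_i$-successor $x'$ of $x$. Then $u\prec_ix'$, so $u'=_ix'$, and also $y=_{-i}x'$. Hence $u'\in J$.

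*Atoms.* For any $g_1,\dots,g_{2k}\in J$, changing one coordinate at a time gives an $x$ with $g_i=_ix$ for all $i$. Let $A=R(v_{i_1},\dots,v_{i_\ell})$ be a non-reference atom. We claim that, for such an $x$,
$$U_A(x)\quad\text{iff}\quad R^J(g_{i_1},\dots,g_{i_\ell}).\tag{2}$$
Choose $x'$ with $g_i=_ix'$ for $i\le k$ and $g_{i_l}=_{k+l}x'$ for $l\le\ell$. This element agrees with $g_{i_l}$ on coordinates $i_l$ and $k+l$, so $D_{i_l,k+l}(x')$ holds by (G4). By (G4), (G6) and (G4) again, $U_A(x)$ iff $U_A(x')$ iff $U_{\bar R}(x')$ iff $R^J(g_{i_1},\dots,g_{i_\ell})$.

By (2) and (G8), the universal closures hold in $J$. By (2) and (G7), $Z^J(o)$ holds. For $u,u'$ as above, choose $x$ with $u'=_2x$ and $u=_{-2}x$. Then (G7) with $y=u$, together with (2), gives $S^J(u,u')$. ∎

## 5. Undecidability

We use two classical facts about finite sets of Wang tiles (see Börger et al., 1997).

- The tile sets that do not tile $\mathbb N^2$ form a $\Sigma^0_1$-complete set (Berger, 1966).
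- No decidable set contains all these tile sets and excludes all those with a doubly periodic tiling (Gurevich and Koryakov, 1972).

**Theorem 8** (Undecidability). *For every grid theory $\Psi$, the sequent $\Sigma_\Psi\Rightarrow$ is valid in DEL. It is derivable if, and only if, the axioms of $\Psi$ are unsatisfiable. Derivability is $\Sigma^0_1$-complete on these sequents, which have one event quantifier, two agents and bounded modal depth.*

*Proof.* In the usual semantics, the $a$-class of $e$ is $\{e\}$. If $\Sigma_\Psi$ were true somewhere, Lemma 4 would give a one-element model of $\Theta(\Psi)$. This is impossible, because $N_1$ changes the value of $\pi_1$. So the sequent is valid.

If it is underivable, Theorem 2 and Lemmas 4 and 7 give a model of the axioms of $\Psi$. Conversely, given such a model, choose $d_0,d_1,\dots$ with $Z(d_0)$ and $S(d_n,d_{n+1})$ for all $n$. As $\Psi$ does not use equality, pulling the relations back along $n\mapsto d_n$ gives a standard structure on $\mathbb N$. By Lemmas 6 and 5, the sequent is refuted in an open structure, and so is underivable.

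Given a tile set $\mathcal T$, take a binary symbol $T_\tau$ for each tile $\tau$. Let $\Psi_{\mathcal T}$ say that exactly one $T_\tau(v_1,v_2)$ holds, and let it contain
$$\neg\big(S(v_1,v_3)\wedge T_\tau(v_1,v_2)\wedge T_{\tau'}(v_3,v_2)\big),\qquad\neg\big(S(v_2,v_3)\wedge T_\tau(v_1,v_2)\wedge T_{\tau'}(v_1,v_3)\big)$$
for the horizontally and the vertically mismatched pairs $(\tau,\tau')$ respectively. Its axioms are satisfiable iff $\mathcal T$ tiles $\mathbb N^2$. Derivability is recursively enumerable, so Berger's theorem completes the proof. ∎

In particular, no computable function bounds the size of a shortest derivation in terms of its end-sequent.

One might hope to restore decidability by adding rules, while keeping derivations independent of which events the event model lists. We now show that this is impossible.

**Definition 11** (Uniform validity). A closed sequent whose only constant is $e$ is *uniformly valid* if it is valid in DEL whenever $e$ is read as a point with precondition $p$ of an arbitrary finite event model, and event quantifiers are read as the corresponding finite conjunctions.

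Each such reading gives open structures. So every derivable sequent of this kind is uniformly valid.

**Theorem 9** (No uniform repair).

1. *Every set of uniformly valid sequents that contains the derivable sequents $\Sigma_\Psi\Rightarrow$ is undecidable.*
2. *The set of uniformly valid sequents $\Sigma_\Psi\Rightarrow$ is not recursively enumerable.*

*Proof.* If $\mathcal T$ does not tile $\mathbb N^2$, then $\Sigma_{\Psi_{\mathcal T}}\Rightarrow$ is derivable. Suppose instead that $\mathcal T$ has a doubly periodic tiling. Taking an even common period gives a standard structure on some $\mathbb Z/2m\mathbb Z$, and Lemma 6 gives a finite model $X$ of $\Theta(\Psi_{\mathcal T})$.

In $\mathfrak S(X)$, executability depends only on the world. Give each event $x\ne e$ a fresh atom as its precondition, true exactly where $x$ is executable. Then $X$ is a finite S5 event model, and the histories of $\mathfrak S(X)$ are exactly those of iterated product update. By Lemma 5, the sequent is not uniformly valid.

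A decidable set as in (1) would therefore separate the two classes of tile sets, contrary to the theorem of Gurevich and Koryakov.

For (2), failure of uniform validity is recursively enumerable: enumerate the finite event models and use the decidability of DEL. If the set in (2) were also recursively enumerable, it would be decidable, contrary to (1). ∎

The proof needs only semi-private announcements of atoms, in which $b$ observes which event occurs and $a$ does not.

## 6. The cost of cut elimination

We now add the context-sharing cut-rule of LP and compare derivations with and without it. Size is the number of symbols, each atom and variable counting as one. The lower bound rests on the fact that a cut-free derivation can discover new events only one step at a time.

**Lemma 10.** *Let $X$ be a pre-model of $\Theta$ and let $\rho:X\to\mathbb N$ take the value $0$. Suppose that, for each binary $R$ that is not an equivalence symbol:*

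- *$R(y,x)$ implies $\rho(x)\le\rho(y)+1$;*
- *every $y$ with $\rho(y)<N$ has an $R$-successor.*

*Then every cut-free derivation of $\Sigma_\Theta\Rightarrow$ has a branch with at least $N$ applications of (RK).*

*Proof.* Call $\rho$ the *rank*, and form $\mathfrak S(X)$ with $e$ of rank $0$. Give rank $0$ to the worlds in the cell of $r$. Give the worlds in the cell of a slot $(R,Y)$ the least rank of a member of $Y$.

We climb the derivation, starting with its only component sent to $r$, and maintain the following invariant. After $j<N$ applications of (RK), we have an interpretation that uses only worlds and events of rank at most $j$ and refutes the current hypersequent with $\Sigma_\Theta$ deleted. Such a hypersequent is not an axiom, so the branch continues.

The rule (R$\bigwedge$) never applies. An application of (L$\bigwedge$) adds some $B_\Theta(t)$ at the empty label of the initial component. The value of $t$ has rank below $N$, so this formula is true by Lemma 5. By Lemma 1, the other rules except (RK) preserve the invariant with the same interpretation.

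For (RK), it suffices to find a witness whose world and events have rank at most $j+1$. The boxes displayed in (B2) and (B5)–(B7) occur only positively, so they never stand on the right. We therefore need a witness for a true instance of one of the diamonds of Definition 7. Its label has length $0$ or $1$, according to the number of event modalities above it in $B_\Theta$. We distinguish four cases.

- *An $a$-diamond at length $0$.* Every witness lies in the current $a$-cell, and so has the same rank.
- *A $b$-diamond.* In (B4), the witness is the slot of $x$, of rank at most $\rho(x)$. At length $1$, the witness keeps the current event $y$, and its world is some $f_P$ or a slot of $y$.
- *$\Lambda(x)$ or $P(x)^*$ at length $1$.* There is a witness $(w,x)$ with $w$ in the current $a$-cell.
- *$\hat K_as$ at length $1$.* The current world lies in the cell of a slot $\sigma=(R,Y)$ of rank at most $j$, and the witnesses are the histories $(\sigma^+,z)$. If $R$ is an equivalence symbol, take $z\in Y$ of least rank. Otherwise $Y=\{y\}$ and $R(y,z)$, so $\rho(z)\le j+1$.

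The branch thus continues until it contains $N$ applications of (RK). ∎

Let $2_0=0$ and $2_{n+1}=2^{2_n}$.

**Theorem 11** (Non-elementary cut elimination). *For each $n\ge1$ there is a sequent of the form $(*)$ and of size $O(n)$ such that:*

1. *it has a derivation with cut of size $2^{O(n)}$, whose cut formulas may contain nested event quantifiers;*
2. *it is derivable without cut, and every cut-free derivation has a branch with at least $2_n-1$ applications of (RK).*

*Proof.* We use a relational form of Orevkov's example. Let $\Psi_n$ be the following grid theory, with $k=5$ and $j<n$:
$$\begin{aligned}
&\text{(a)}\quad Z(u)\wedge S(v,v')\to Q(u,v,v'),\\
&\text{(b)}\quad S(u,u')\wedge Q(u,v,v')\wedge Q(u,v',v'')\to Q(u',v,v''),\\
&\text{(c)}\quad Z(u)\to P_0(u),\\
&\text{(d}_j\text{)}\quad P_j(u)\wedge Z(v)\wedge Q(u,v,v')\to P_{j+1}(v'),\\
&\text{(e)}\quad\neg P_n(u).
\end{aligned}$$
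The sequent is $\Sigma_{\Psi_n}\Rightarrow$. As $k$ is fixed, it has size $O(n)$.

*The lower bound.* Let $N=2_n-1$. On $\{0,\dots,N\}$, read $Z$ and $S$ as zero and successor, $Q(u,v,v')$ as $v'=v+2^u$, and $P_j(u)$ as $u=2_j$. Then $P_n$ is empty and the structure is standard. Apply Lemma 10 to the pre-model of Lemma 6, taking the largest coordinate as rank.

*A short first-order refutation.* Relativise the axioms of $\Psi_n$ to a predicate $J$. Let $\mathrm{Ind}(I)$ say that $I\subseteq J$, that $I$ contains $J\cap Z$, and that $I$ is closed under $S$-successors in $J$. Put
$$I^+(u):=J(u)\wedge\forall v\big(I(v)\to\exists v'(I(v')\wedge Q(u,v,v'))\big).$$
Each of the following is a consequence of at most three relativised axioms.

- (i) $\mathrm{Ind}(J)$.
- (ii) $\mathrm{Ind}(I)$ implies $\mathrm{Ind}(I^+)$.
- (iii) $\mathrm{Ind}(I)$ implies $\exists u(I(u)\wedge P_0(u))$.
- (iv) $\mathrm{Ind}(I)$ and $\exists u(I^+(u)\wedge P_j(u))$ imply $\exists u(I(u)\wedge P_{j+1}(u))$.
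- (v) $\neg\exists u(J(u)\wedge P_n(u))$.

In the base case of (ii), take for $v'$ a successor of $v$ and use (a). In its step, apply $I^+(u)$ twice and use (b). For (iii), take an element of $J\cap Z$ and use (c). For (iv), apply $I^+(u)$ to an element of $J\cap Z$ and use (d$_j$). Item (v) is (e).

Let $I_0=J$ and $I_{j+1}=I_j^+$; the formula $I_j$ has size $2^{O(j)}$. Items (i) and (ii) give $\mathrm{Ind}(I_j)$ for $j\le n$. Items (iii) and (iv) then give $\exists u(I_{n-j}(u)\wedge P_j(u))$ for $j=0,\dots,n$, which contradicts (v). In particular the axioms of $\Psi_n$ are unsatisfiable, so the sequent has a cut-free derivation by Theorem 8.

*Transfer to the calculus.* Replace $J$ and each relation symbol $R$ by the formulas $J$ and $R^J$ of Lemma 7. Then replace atoms by the formulas $(\cdot)^\sharp$ of Lemma 4, and read $\forall$ as the event quantifier. Write $\varphi^\circ$ for the resulting translation of $\varphi$.

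Let $\varphi$ be a relativised axiom. Choose $\psi\in\Psi_n$ such that $\varphi$ comes from an axiom of $\{\psi\}$, still with $k=5$. By Lemmas 4 and 7 and Theorem 2, $\Sigma_{\{\psi\}}\Rightarrow\varphi^\circ$ is derivable. Up to renaming atoms, the number of these sequents is bounded independently of $n$, so their derivations have bounded size.

The same argument gives derivations of bounded size for the roots $C\Rightarrow C$, where $C$ is an instance of a $\sharp$-atom or of one of the conjuncts (B1)–(B7) for $\Theta(\Psi_n)$. We may weaken any derivation at polynomial cost, by adding formulas to the initial sequent and entries to the store throughout, and renaming fresh variables. Every conjunct for $\Theta(\{\psi\})$ is also one for $\Theta(\Psi_n)$. So (R$\bigwedge$), (L$\bigwedge$) and the conjunction rules derive $\Sigma_{\Psi_n}\Rightarrow\Sigma_{\{\psi\}}$ in polynomial size, and a cut gives $\Sigma_{\Psi_n}\Rightarrow\varphi^\circ$.

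With the axioms they use as antecedents, and with $I$ as a predicate letter, (i)–(v) are five valid first-order sequents, up to renaming. Fix a proof of each in the system **G3c** for $\neg,\wedge,\forall$ (Troelstra and Schwichtenberg, 2000). The rules of that system are rules of the calculus when each eigenvariable $y$ is stored as $e\sim_a y$ and any other free variable is replaced by $e$. Substitute $I_j$ for $I$ and translate. The leaves become weakenings of sequents $A\Rightarrow A$, where $A$ has size $2^{O(n)}$ and is built from $\sharp$-atoms by $\neg,\wedge,\forall$. The usual induction on $A$ derives these in size polynomial in that of $A$.

We have obtained $O(n)$ derivations of size $2^{O(n)}$. Joining them by $O(n)$ cuts, in the order of the refutation above, derives $\Sigma_{\Psi_n}\Rightarrow$ in size $2^{O(n)}$. ∎

## 7. Conclusions

The event store allows one derivation to serve for event models of every size. We have shown that this makes the calculus undecidable, and its cut elimination non-elementary, as soon as one event quantifier occurs with two agents. A calculus complete for DEL must derive $[e]K_ap$, and so must use the fact that an event model has no events beyond those it lists. By Theorem 9, the same is true of any decidable extension of the calculus.

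Two questions remain. Our encoding uses two agents, and we do not know whether derivability with one agent and one event variable is decidable. We have also left open the exact complexity of the fragment in Theorem 3.

## A. Appendix

**Decidability without the event quantifier (Theorem 3).** Derivability is recursively enumerable, and truth is computable in a structure presented by finite data. By Theorem 2, it therefore suffices to show that if an ordinary formula $A$ fails at $(w_0,\epsilon)$ in an open structure $\mathfrak S$, then it fails at a history of length $0$ in a finitely presented one.

Let $m=c(A)$, and let $\mathrm{Cl}$ be the set of subformulas of $A$ and of the preconditions of $\mathrm{Con}$. We build worlds and events in stages, together with a map $\mu$ into $\mathfrak S$ that fixes $\mathrm{Con}$. Each world $v$ comes with its own word $\chi_v$ of new events. A word is *available at $v$* if it is a prefix of $\chi_v$ followed by a word of constants.

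At stage $0$ there is one world, mapped to $w_0$, with the empty word. At stage $n$, for $1\le n\le m$, consider each choice of:

- a world $u$ created at stage $n-1$;
- an agent $i$ other than the one, if any, for which $u$ was created;
- a word $\alpha$ available at $u$ with $c(\alpha)\le m$;
- a formula $K_iB\in\mathrm{Cl}$.

If $\mathfrak S$ has a history $(w,\beta)$ falsifying $B$ with $w\sim_i\mu(u)$ and $\beta\sim_i\mu(\alpha)$, choose one. Create, *for $i$*, a world $v\sim_i u$ and a word $\chi_v\sim_i\alpha$ of new events, mapped to $w$ and $\beta$. The new events inherit their sorts from $\alpha$.

Close the relations to equivalence relations, which $\mu$ preserves, and pull the valuation back along $\mu$. If $\chi d$ is a prefix of $\chi_v$, put $\mathrm{Pre}(d)=\{(v,\chi)\}$. These data are finite, and in the structure they present, every history at $v$ has an available word.

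Let $v$ be created at stage $n$ and let $\alpha$ be available at $v$. We prove by simultaneous induction on $c(\alpha)$ and $c(\alpha)+c(B)$ respectively:

(a) if $n+c(\alpha)\le m$, then $(v,\alpha)$ is a history iff its image is;

(b) if $(v,\alpha)$ is a history, $B\in\mathrm{Cl}$ and $n+c(\alpha)+c(B)\le m$, then $B$ has the same value at $(v,\alpha)$ and at its image.

For (a), if $\alpha$ is a prefix of $\chi_v$, both pairs are histories. Otherwise $\alpha$ ends in a constant $f$, and we apply the induction hypothesis to the preceding word and to $\mathrm{pre}(f)$.

For (b), atoms, Boolean connectives and event modalities are immediate. Consider $K_iB$. Every world $i$-related to $v$ was created by stage $n+1$, and related words have the same measure. So (a), and (b) for $B$, apply to every history $i$-related to $(v,\alpha)$. Hence, if $K_iB$ holds at the image, it holds at $(v,\alpha)$.

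Suppose that it fails at the image, and note that $n<m$. If $v$ was not created for $i$, stage $n+1$ created a witness for $v$, $\alpha$ and $K_iB$. If $v$ was created for $i$ from $u$ and $\alpha_0$, write $\alpha=\chi\gamma$, where $\chi$ is a prefix of $\chi_v$ and $\gamma$ consists of constants. Let $\alpha_1$ be the prefix of $\alpha_0$ of length $|\chi|$. Then $\alpha_1\gamma$ is available at $u$ and $i$-related to $\alpha$, so stage $n$ created a witness for $u$, $\alpha_1\gamma$ and $K_iB$. In both cases the witness is a history $i$-related to $(v,\alpha)$, and it falsifies $B$ by the induction hypothesis.

Taking $n=0$, $\alpha=\epsilon$ and $B=A$ in (b) completes the proof. ∎
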